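# The order of accuracy of the implicit midpoint rule for nonexpansive mappings in CAT(0) spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine how accurately the implicit midpoint rule follows the semigroup generated by a nonexpansive mapping on a complete CAT(0) space. Let the step sizes be independent copies of $h\eta$, where $0<h\le1$ and $\eta\in(0,1]$ has a density. We prove that the root-mean-square error on $[0,\tau]$, $\tau\ge1$, is at most $Ch^{3/2}$ times the length of the trajectory, where $C$ depends only on the law of $\eta$. No smoothness, local compactness or lower curvature bound is needed. On bounded time intervals, the same order holds for the small-step form of a viscosity midpoint method with resolvents and locally Lipschitz parameters. Furthermore, we show that the worst-case error of an algorithm using $N$ geodesic operations is at least of order $N^{-3/2}$, and at least of order $N^{-1}$ if the algorithm is deterministic, even when the mapping is an isometry.

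## 1 Introduction

Let $(X,d)$ be a geodesic metric space, and let $(1-\beta)x\oplus\beta y$ be the point of a geodesic $[x,y]$ at distance $\beta d(x,y)$ from $x$. The space is CAT(0) if

$$d^2((1-\beta)x\oplus\beta y,p)\le(1-\beta)d^2(x,p)+\beta d^2(y,p)-\beta(1-\beta)d^2(x,y)\tag{1.1}$$

for all $x,y,p\in X$ and $\beta\in[0,1]$. Complete CAT(0) spaces are also called Hadamard spaces. They include Hilbert spaces, Hadamard manifolds and complete $\mathbb R$-trees. Every nonexpansive mapping $T$ on such a space generates a semigroup, whose trajectories play the part of the solutions of $u'=Tu-u$ (see Stojkovic [20] and Bačák and Reich [7]).

The Implicit Midpoint Rule (IMR) was combined with viscosity approximation by Xu et al. [23] in Hilbert spaces and by Zhao et al. [24] in CAT(0) spaces. Aremu et al. [4] proposed the double midpoint method

$$x_{n+1}=\alpha_ng\Big(\frac{x_n\oplus x_{n+1}}2\Big)\oplus(1-\alpha_n)\,TJ^A_{\lambda_n}J^f_{\mu_n}\Big(\frac{x_n\oplus x_{n+1}}2\Big),\tag{1.2}$$

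where $g$ is a contraction and $J^A_\lambda$, $J^f_\mu$ are the resolvents of a monotone operator and a bifunction. They motivate it by the fact that a midpoint raises the order of an ODE solver by one, but their theorem concerns convergence only. This suggests a question:

*How much accuracy does the midpoint gain in a CAT(0) space?*

To make the question precise, we restore the step size. Given nonexpansive mappings $S_t$, $t\ge0$, and steps $h_n\in(0,2]$, put $t_0=0$, $t_{n+1}=t_n+h_n$, $s_n=t_n+h_n/2$ and $\beta_n=2h_n/(2+h_n)$. Consider

$$\begin{cases}w_n=\dfrac{x_n\oplus x_{n+1}}2,\\[4pt] x_{n+1}=(1-\beta_n)x_n\oplus\beta_nS_{s_n}w_n.\end{cases}\tag{1.3}$$

In a Hilbert space this reads $x_{n+1}=x_n+h_n(S_{s_n}w_n-w_n)$, which is the classical IMR. Method (1.2) is the case $h_n=2$, in which the same midpoint enters both $g$ and the resolvents. Orders of accuracy concern small steps.

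Geodesic schemes of order higher than one have been studied on smooth manifolds, for instance by Arnold et al. [5] and Leung et al. [18]. In general Hadamard spaces, the error estimates known to us have order at most one. The standard example is the estimate for the proximal scheme in Ambrosio et al. [3, Chapter 4].

In linear spaces, randomization is known to help. For Lipschitz equations in $\mathbb R^d$, the optimal order is $1$ for deterministic methods and $3/2$ for randomized ones. See Stengle [19], Heinrich and Milla [13], Kruse and Wu [16], and, for implicit schemes, Eisenmann et al. [11] and the references therein. Heinrich [12] treated Banach spaces, where the gain depends on the type of the space. Abdulle and Garegnani [1] used random step sizes for uncertainty quantification.

The order $3/2$ in these works rests on cancellation in vector-valued martingales, which fails under nonpositive curvature. Indeed, the simple random walk on a $3$-regular tree is a martingale in the barycentric sense, yet it moves away at linear speed. What is available in Hadamard spaces are laws of large numbers, beginning with that of Sturm [22].

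Motivated by [4] and [16], we prove that the gain is half an order, and that random steps are needed to obtain it in the worst case.

- With independent steps from a bounded law with a density, (1.3) has order $3/2$ in every Hadamard space (Theorems 3.3 and 3.4).
- In the worst case over Hadamard spaces, no algorithm built from geodesic operations has order above $3/2$, and no deterministic one has order above $1$. This holds even for isometries, for which the IMR has order two in Hilbert spaces (Theorem 3.6).

The main new tool is Lemma 3.1(ii). It shows that quasilinearization evolves linearly along the trajectories, up to a quadratic error. Scalar martingales can then replace vector-valued ones.

## 2 Preliminaries

Throughout, $X$ is a Hadamard space. The quasilinearization of Berg and Nikolaev [9] is

$$\langle\overrightarrow{ab},\overrightarrow{pq}\rangle=\tfrac12\big(d^2(a,q)+d^2(b,p)-d^2(a,p)-d^2(b,q)\big).$$

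It is symmetric in the two vectors, and $\langle\overrightarrow{ab},\overrightarrow{pq}\rangle=\langle\overrightarrow{ab},\overrightarrow{oq}\rangle-\langle\overrightarrow{ab},\overrightarrow{op}\rangle$ for every $o\in X$.

**Lemma 2.1** [9, 10] *For all points of $X$ and $\beta\in[0,1]$,*

(i) $d((1-\beta)x\oplus\beta y,(1-\beta)x'\oplus\beta y')\le(1-\beta)d(x,x')+\beta d(y,y')$;

(ii) $|\langle\overrightarrow{ab},\overrightarrow{pq}\rangle|\le d(a,b)\,d(p,q)$.

The following notion is a variable-speed form of simple pursuit (compare [2, 14]).

**Definition 2.2** Let $y$ be an $X$-valued step function. A *pursuit curve with target $y$* is a continuous curve $u$ such that

$$u(a+k)=e^{-k}u(a)\oplus(1-e^{-k})q\qquad\text{whenever } y\equiv q\text{ on }[a,a+k).$$

Let $u,z$ be pursuit curves with step targets $y,\tilde y$. Applying Lemma 2.1(i) on a common partition gives

$$d(u(t),z(t))\le e^{-(t-a)}d(u(a),z(a))+\int_a^te^{-(t-s)}d(y(s),\tilde y(s))\,ds.\tag{2.1}$$

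Hence pursuit curves extend by continuity to all targets that are locally uniform limits of step functions, and (2.1) persists. They are locally Lipschitz. If $y$ is continuous, comparison with the constant target $y(t)$ yields

$$d\big(u(t+k),\,e^{-k}u(t)\oplus(1-e^{-k})y(t)\big)\le\int_t^{t+k}d(y(s),y(t))\,ds=o(k).\tag{2.2}$$

In particular, $u$ has speed $d(u(t),y(t))$.

**Definition 2.3** Let $S_t:X\to X$, $t\ge0$, be nonexpansive, with $t\mapsto S_tx$ continuous for each $x$. The *trajectory* of $(S_t)$ from $x_0$ is the pursuit curve $u$ with $u(0)=x_0$ whose target is $y(t)=S_tu(t)$.

The trajectory exists and is unique. Indeed, by (2.1), the map sending $w\in C([0,\tau],X)$ to the pursuit curve from $x_0$ with target $S_tw(t)$ is a contraction with constant $1-e^{-\tau}$.

**Remark 2.4** For $S_t\equiv T$ we recover the semigroup of [7, 20], which is defined as the limit of the resolvent iterates $x_{n+1}=\frac1{1+k}x_n\oplus\frac k{1+k}Tx_{n+1}$. These iterates are the values, at times $n\log(1+k)$, of a pursuit curve $z$ with step target $Tx_{n+1}$. They satisfy $d(x_n,x_{n+1})\le k\,d(x_0,Tx_0)$ by [7, Lemma 2.2]. So (2.1) and Gronwall's inequality give $d(u(t),z(t))\le tk\,d(x_0,Tx_0)$.

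**Lemma 2.5** *Let $u$ be the trajectory from $x_0$ of a nonexpansive mapping $T$, and put $v(t)=d(u(t),Tu(t))$. Then $v$ is nonincreasing and $v(0)\le3\int_0^1v$. If $Tp=p$, then $\int_0^\infty v^2\le d^2(x_0,p)$.*

*Proof* By (2.1) and Gronwall's inequality, the distance between two trajectories is nonincreasing. Applying this to $u$ and $u(\cdot+k)$ and letting $k\to0$ shows that $v$ is nonincreasing. Since $|v(t)-v(s)|\le2d(u(t),u(s))$, we have $v'\ge-2v$. Thus $v(t)\ge e^{-2t}v(0)$, which gives the second claim. Finally, (1.1) and (2.2) give $\frac d{dt}d^2(u,p)\le d^2(Tu,p)-d^2(u,p)-v^2\le-v^2$. $\square$

We next recall the resolvents in (1.2); see [15, 17]. For a monotone operator $A$, $z=J^A_\lambda x$ means $[\frac1\lambda\overrightarrow{zx}]\in Az$. For a monotone bifunction $f$ on $D\times D$, $z=J^f_\mu x$ means that $z\in D$ and $f(z,y)\ge\frac1\mu\langle\overrightarrow{zx},\overrightarrow{zy}\rangle$ for all $y\in D$.

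**Lemma 2.6** *Let $J_\lambda$ be either of these resolvents, defined on all of $X$ for every $\lambda>0$. Then $J_\lambda$ is nonexpansive and $d(J_\lambda x,J_{\lambda'}x)\le|1-\lambda'/\lambda|\,d(x,J_\lambda x)$.*

*Proof* For $z=J_\lambda x$ and $z'=J_{\lambda'}x'$, monotonicity gives

$$\tfrac1\lambda\langle\overrightarrow{zx},\overrightarrow{zz'}\rangle+\tfrac1{\lambda'}\langle\overrightarrow{z'x'},\overrightarrow{z'z}\rangle\le0.$$

If $\lambda=\lambda'$, this says $d^2(z,z')\le\langle\overrightarrow{xx'},\overrightarrow{zz'}\rangle$. If $x=x'$, it says $d^2(z,z')\le(1-\lambda'/\lambda)\langle\overrightarrow{zx},\overrightarrow{zz'}\rangle$. Now use Lemma 2.1(ii). $\square$

From now on, $\rho$ is a probability law on $(0,1]$ with a density, $\eta$ has law $\rho$, and $m=\mathbb E\eta$. We need a special case of Stone's renewal theorem.

**Lemma 2.7** ([21]; see [6, Theorem VII.2.10]) *Let $U=\sum_{j\ge0}\rho^{*j}$, and let $\mathcal L$ be Lebesgue measure on $[0,\infty)$. Then $U-\mathcal L/m$ is a finite signed measure whose total variation measure has a finite exponential moment.*

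Define a signed measure $\nu$ on $[0,1]$ by

$$\int\phi\,d\nu=\mathbb E\Big[\eta\,\phi(\eta/2)-\int_0^\eta\phi(\xi)\,d\xi\Big].$$

Thus $\nu$ is the mean error of one step of midpoint quadrature.

**Lemma 2.8** *There is a finite signed measure $\kappa$ on $[0,\infty)$, of total mass zero, such that $\kappa=\nu+\rho*\kappa$ and $K_0:=\int(1+\xi)^2|\kappa|(d\xi)<\infty$.*

*Proof* Put $\kappa=\nu*U$. The equation follows from $U=\delta_0+\rho*U$. Midpoint quadrature is exact for affine functions, so $\nu$ annihilates them. Hence the density $\nu([0,\xi])$ of $\nu*\mathcal L$ vanishes for $\xi\ge1$, and its integral is $\int(1-\xi)\,\nu(d\xi)=0$. By Lemma 2.7, $\nu*(U-\mathcal L/m)$ has all moments, and its mass is zero because that of $\nu$ is. $\square$

## 3 Main results

Let $0<h\le1$ and $h_n=h\eta_n$, where $\eta_0,\eta_1,\dots$ are independent with law $\rho$. Put $\mathcal F_n=\sigma(\eta_0,\dots,\eta_{n-1})$. The letter $C$ denotes constants that depend only on $\rho$.

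Besides (1.3), we consider the explicit variant

$$\begin{cases}w_n=(1-\frac{\beta_n}2)x_n\oplus\frac{\beta_n}2S_{s_n}x_n,\\ x_{n+1}=(1-\beta_n)x_n\oplus\beta_nS_{s_n}w_n.\end{cases}\tag{3.1}$$

By Lemma 2.1(i), equation (1.3) is a fixed point equation for a $\beta_n/2$-contraction, and the step $x_n\mapsto x_{n+1}$ of either scheme is nonexpansive. The iterates depend continuously on the steps, so the errors below are random variables.

Our first lemma contains all the geometry needed for the upper bound.

**Lemma 3.1** *Let $u,z$ be pursuit curves on $[a,b]$ with targets $y,\tilde y$, and put $k=b-a$.*

(i) *We have*
$$d^2(u(b),z(b))\le e^{-2k}d^2(u(a),z(a))+2\int_a^be^{-2(b-s)}\langle\overrightarrow{u(s)z(s)},\overrightarrow{y(s)\tilde y(s)}\rangle\,ds.$$

(ii) *If $p$ and $q$ lie within distance $R$ of all values of $y$ and $\tilde y$ on $[a,b)$, then*
$$\big|\langle\overrightarrow{u(b)z(b)},\overrightarrow{pq}\rangle-e^{-k}\langle\overrightarrow{u(a)z(a)},\overrightarrow{pq}\rangle\big|\le kR^2.$$

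*Proof* By approximation, we may assume that the targets are step functions. The functions of time considered below are Lipschitz, so it suffices to estimate their derivatives almost everywhere.

(i) Two applications of (1.1) give

$$d^2\big((1-\beta)u\oplus\beta y,(1-\beta)z\oplus\beta\tilde y\big)\le(1-\beta)^2d^2(u,z)+2\beta(1-\beta)\langle\overrightarrow{uz},\overrightarrow{y\tilde y}\rangle+\beta^2d^2(y,\tilde y).$$

Hence $\frac d{dt}d^2(u,z)\le-2d^2(u,z)+2\langle\overrightarrow{uz},\overrightarrow{y\tilde y}\rangle$, and (i) follows.

(ii) By (1.1),

$$\tfrac d{dt}d^2(u,p)\le d^2(y,p)-d^2(u,p)-d^2(u,y).$$

On the other hand, $u$ has speed $d(u,y)$, so

$$\tfrac d{dt}d^2(u,p)\ge-2d(u,p)d(u,y)\ge-d^2(u,p)-d^2(u,y).$$

These two bounds differ by $d^2(y,p)\le R^2$. The same bounds hold for $q$, and the term $d^2(u,y)$ cancels on subtraction. Therefore $G_u=d^2(u,q)-d^2(u,p)$ satisfies $|G_u'+G_u|\le R^2$, and so does $G_z$. Since $\langle\overrightarrow{uz},\overrightarrow{pq}\rangle=\frac12(G_u-G_z)$, integration gives (ii). $\square$

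We now estimate the effect of sampling a prescribed target at the random midpoints.

**Lemma 3.2** *Let $y:[0,\infty)\to X$ be continuous, with $d(y(s),y(s'))\le\delta$ whenever $|s-s'|\le h$. Let $u$ be a pursuit curve with target $y$. Let $z$ be the pursuit curve with $z(0)=u(0)$ whose target is $y(s_n)$ on $[t_n,t_{n+1})$. Put $E_n=d(u(t_n),z(t_n))$. Then $E_n\le\delta$, and for each $r\ge0$, with probability at least $1-e^{-r}$,*

$$E_n^2\le Ch\delta^2(1+t_n+r)\qquad\text{for all } n.$$

*Proof* The case $\delta=0$ is trivial, so we rescale the metric to have $\delta=1$. Then $d(y(s),y(s'))\le1+|s-s'|/h$ for all $s,s'$, and (2.1) gives $d(u(t),z(t))\le1$. Define the $\mathcal F_n$-measurable scalar function

$$\phi_n(s)=\langle\overrightarrow{u(t_n)z(t_n)},\overrightarrow{y(0)y(s)}\rangle.$$

It satisfies

$$|\phi_n(s')-\phi_n(s)|=\big|\langle\overrightarrow{u(t_n)z(t_n)},\overrightarrow{y(s)y(s')}\rangle\big|\le E_n\,d(y(s),y(s')).\tag{3.2}$$

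**STEP 1:** We reduce one step to a scalar quadrature error. Let $s\in[t_n,t_{n+1}]$. Lemma 3.1(ii) on $[t_n,s]$, with $R=1$, and (3.2) give

$$\big|\langle\overrightarrow{u(s)z(s)},\overrightarrow{y(s)y(s_n)}\rangle-(\phi_n(s_n)-\phi_n(s))\big|\le2h.$$

Insert this in Lemma 3.1(i). The inner product there has modulus at most $1$, and its weight differs from $1$ by at most $2h$. Using also $e^{-2h_n}\le1-2h_n+2h^2$, we obtain

$$E_{n+1}^2\le E_n^2-2h_nE_n^2+2hQ_n+10h^2,\tag{3.3}$$

where

$$Q_n=\eta_n\phi_n(t_n+h\eta_n/2)-\int_0^{\eta_n}\phi_n(t_n+h\xi)\,d\xi,\qquad|Q_n|\le E_n.$$

**STEP 2:** We remove the conditional mean of $Q_n$ by a corrector, as in the classical martingale method for Markov chains. With $\kappa$ from Lemma 2.8, put

$$\Lambda_n=\int\phi_n(t_n+h\xi)\,\kappa(d\xi),\qquad\Lambda_n'=\int\phi_n(t_{n+1}+h\xi)\,\kappa(d\xi).$$

Since $\kappa$ has mass zero, we may subtract from each integrand its value at $\xi=0$. Then (3.2) gives $|\Lambda_n|,|\Lambda'_n|\le K_0E_n$.

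Make the same subtraction in $\Lambda_{n+1}$. Apply Lemma 3.1(ii) on $[t_n,t_{n+1}]$ with $p=y(t_{n+1})$, $q=y(t_{n+1}+h\xi)$ and $R=2+\xi$. This gives

$$|\Lambda_{n+1}-\Lambda_n'|\le h\int\big((2+\xi)^2+(1+\xi)\big)\,|\kappa|(d\xi)\le5K_0h.\tag{3.4}$$

Put $D_n=Q_n+\Lambda'_n-\Lambda_n$. Then $|D_n|\le(1+2K_0)E_n$, and

$$\mathbb E[D_n\mid\mathcal F_n]=\int\phi_n(t_n+h\xi)\,(\nu+\rho*\kappa-\kappa)(d\xi)=0.$$

**STEP 3:** We construct an exponential supermartingale. Put

$$B=\frac{11+10K_0}m,\qquad W_n=\frac{E_n^2}h+2\Lambda_n-Bt_n,$$

so that $W_0=0$. By (3.3) and (3.4),

$$W_{n+1}-W_n\le-(2mE_n^2+h)+\zeta_n,\qquad\zeta_n=2D_n+(m-\eta_n)(2E_n^2+Bh).$$

Here $\mathbb E[\zeta_n\mid\mathcal F_n]=0$. Since $E_n\le1$ and $h\le1$, we also have $\zeta_n^2\le C_1(2mE_n^2+h)$, where $C_1$ depends only on $\rho$. With $\gamma=2/C_1$, Hoeffding's lemma gives

$$\mathbb E[e^{\gamma\zeta_n}\mid\mathcal F_n]\le e^{\gamma(2mE_n^2+h)}.$$

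Thus $e^{\gamma W_n}$ is a nonnegative supermartingale starting at $1$. By the maximal inequality, $\sup_nW_n\le r/\gamma$ with probability at least $1-e^{-r}$. Since $E_n^2/h\le W_n+Bt_n+2K_0$, the lemma follows. $\square$

**Theorem 3.3** *Let $X$ be a complete CAT(0) space, let $(S_t)$ be as in Definition 2.3, and let $u$ be its trajectory from $x_0$. Put $y(t)=S_tu(t)$. Suppose that*

$$h\,d(u(s),y(s))\le\delta\quad\text{and}\quad d(y(s),y(s'))\le\delta\qquad\text{for } s,s'\in[0,\tau],\ |s-s'|\le h.$$

*Let $\{x_n\}$ be generated by (1.3) or (3.1) with the random steps $h_n=h\eta_n$. Then, for each $r\ge0$, with probability at least $1-e^{-r}$,*

$$\max_{t_n\le\tau}d(x_n,u(t_n))\le C(1+\tau)\sqrt{1+\tau+r}\;\delta\sqrt h.$$

*Proof* Replace $y(t)$ by $y(\tau)$ for $t>\tau$, and take $z$ and $E_n$ from Lemma 3.2. Write

$$z_n=z(t_n),\qquad y_n=y(s_n),\qquad\Delta_n=d(x_n,z_n).$$

Let $t_{n+1}\le\tau$. Note that $d(z_n,y_n)\le2\delta+\delta/h\le3\delta/h$.

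**STEP 1:** We show that $z$ nearly satisfies the scheme. For $k\ge0$ we have

$$0\le\frac1{1+k}-e^{-k}\le\frac{k^2}2,\qquad0\le e^{-k}-\frac{2-k}{2+k}\le\frac{k^3}{12}.$$

Put $\hat w=(1-\frac{\beta_n}2)z_n\oplus\frac{\beta_n}2y_n$ and $\hat z=(1-\beta_n)z_n\oplus\beta_ny_n$. These points, $z(s_n)$ and $z_{n+1}$ all lie on $[z_n,y_n]$. The two inequalities, with $k=h_n/2$ and $k=h_n$ respectively, give

$$d(\hat w,z(s_n))\le\tfrac38h\delta,\qquad d(\hat z,z_{n+1})\le\tfrac14h_nh\delta.\tag{3.5}$$

By (2.1), $d(z(s_n),u(s_n))\le E_n+h\delta/2$. Hence

$$d(\hat w,u(s_n))\le\varepsilon_n:=E_n+h\delta.$$

**STEP 2:** We show that $G_n:=d(w_n,u(s_n))\le\Delta_n+\frac32\varepsilon_n$. Observe that $d(S_{s_n}w_n,y_n)\le G_n$.

For (1.3) we have $w_n=(1-\frac{\beta_n}2)x_n\oplus\frac{\beta_n}2S_{s_n}w_n$. Comparison with $\hat w$ gives

$$G_n\le(1-\tfrac{\beta_n}2)\Delta_n+\tfrac{\beta_n}2G_n+\varepsilon_n,$$

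and the claim follows from $(1-\beta_n/2)^{-1}\le3/2$.

For (3.1) we use $d(S_{s_n}x_n,y_n)\le d(x_n,u(s_n))\le\Delta_n+E_n+\delta/2$. Since $\beta_n\le h$, this gives

$$G_n\le\Delta_n+\tfrac h2\big(E_n+\tfrac\delta2\big)+\varepsilon_n\le\Delta_n+\tfrac32\varepsilon_n.$$

**STEP 3:** We sum the errors. By Lemma 2.1(i), (3.5) and $\beta_n\le h_n$,

$$\Delta_{n+1}\le(1-\beta_n)\Delta_n+\beta_nG_n+\tfrac14h_nh\delta\le\Delta_n+h_n\big(\tfrac32E_n+2h\delta\big).$$

Since $\Delta_0=0$, it follows that

$$\max_{t_n\le\tau}d(x_n,u(t_n))\le\big(1+\tfrac32\tau\big)\max_{t_n\le\tau}E_n+2\tau h\delta.$$

Lemma 3.2 completes the proof. $\square$

For a single mapping, the error is controlled by the distance travelled.

**Theorem 3.4** *Let $T$ be a nonexpansive mapping on a complete CAT(0) space, and let $u$ be its trajectory from $x_0$. Let $\{x_n\}$ be generated by (1.3) or (3.1) with $S_t\equiv T$ and $h_n=h\eta_n$. Then, for $1\le\tau\le\infty$,*

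$$\Big(\mathbb E\sup_{t_n\le\tau}d^2(x_n,u(t_n))\Big)^{1/2}\le Ch^{3/2}\operatorname{length}\big(u|_{[0,\tau]}\big).$$

*If $Tp=p$ and $\tau<\infty$, the right side is at most $Ch^{3/2}\sqrt\tau\,d(x_0,p)$.*

*Proof* By Lemma 2.5, Theorem 3.3 applies with $\delta=hv(0)$. Integrating its tail bound shows that the maximal error on $[0,2]$ has $L^2$ norm at most $Ch^{3/2}v(0)$.

For $j=0,1,\dots$, let $n_j$ be the first index with $t_{n_j}\ge j$. This is a stopping time, and $t_{n_{j+1}}-t_{n_j}<2$. Restart the scheme at index $n_j$ from the exact point $u(t_{n_j})$, using the same steps, and let $Z_j$ be its maximal error up to index $n_{j+1}$.

Conditionally on $\mathcal F_{n_j}$, the remaining steps are independent with their original law. Since $v(t_{n_j})\le v(j)$, we obtain $\|Z_j\|_{L^2}\le Ch^{3/2}v(j)$. Each step of the scheme is nonexpansive, so

$$\sup_{t_n\le\tau}d(x_n,u(t_n))\le\sum_{0\le j\le\tau}Z_j.$$

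By Lemma 2.5, $\sum_{0\le j\le\tau}v(j)\le v(0)+\int_0^\tau v\le4\int_0^\tau v$, and the last integral is the length. The final assertion follows from Lemma 2.5 and the Cauchy–Schwarz inequality. $\square$

We next treat the small-step form of (1.2). The underlying problems need not have a common solution.

**Corollary 3.5** *Let $g,T:X\to X$ be nonexpansive, and let $J^A_\lambda$, $J^f_\mu$ be as in Lemma 2.6. Let $\alpha:[0,\infty)\to[0,1]$ and $\lambda,\mu:[0,\infty)\to(0,\infty)$ be locally Lipschitz, and put*

$$S_tx=\alpha(t)g(x)\oplus(1-\alpha(t))\,TJ^A_{\lambda(t)}J^f_{\mu(t)}x.$$

*Then, for each $x_0$ and $\tau<\infty$, the maximal error of (1.3) on $[0,\tau]$, with steps $h_n=h\eta_n$, is $O(h^{3/2})$ in $L^2$.*

*Proof* By Lemmas 2.1 and 2.6, each $S_t$ is nonexpansive, and $t\mapsto S_tx$ is Lipschitz on $[0,\tau]$, uniformly for $x$ in a compact set. Since $u$ is Lipschitz on $[0,\tau]$, so is $y(t)=S_tu(t)$. Theorem 3.3 therefore applies with $\delta=O(h)$. $\square$

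We turn to optimality. A *geodesic algorithm of cost $N$* starts with the point $x_0$ and may apply $T$ freely to the points it has obtained. In addition, it performs at most $N$ operations of the following kinds, on such points $p,q$ and with $\beta\in[0,1]$:

- computing $d(p,q)$;
- forming $(1-\beta)p\oplus\beta q$;
- solving $x=(1-\beta)p\oplus\beta T(\frac{p\oplus x}2)$ for $x$.

Its choices may depend on the distances computed so far and, if it is randomized, on a random seed. It outputs one of its points as an approximation to $u(1)$.

**Theorem 3.6** *There is $c_*>0$ with the following property. For each $N\ge1$ there is a finite family of triples $(X,T,x_0)$, where $X$ is a locally compact Hadamard space, $T$ is an isometry with $T^4=I$, and $Tx_0\ne x_0$, such that:*

(i) *every deterministic geodesic algorithm of cost $N$ has error at least $c_*N^{-1}d(x_0,Tx_0)$ on some member of the family;*

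(ii) *every randomized geodesic algorithm of cost $N$ has root-mean-square error at least $c_*N^{-3/2}d(x_0,Tx_0)$ on some member of the family.*

*Proof* We use Bakhvalov's method of bumps with unknown signs [8], but we hide the bumps in the geometry of the space. Below, $K$ and the constants in $O(\cdot)$ are independent of $N$, $\epsilon$ and $\sigma$.

**STEP 1:** We describe the unperturbed problem. Let $\Theta$ be the rotation of $\mathbb R^3$ by $\pi/2$ about the vertical axis. For a compact convex $\Theta$-invariant set $B$, glue two copies of $\mathbb R^3$ along $B$. The result is a locally compact Hadamard space by Reshetnyak's theorem [10, Theorem II.11.1].

We label its points $(p,\pm)$, so that points of $B$ have two labels. Geodesics within one copy are straight. The geodesic from $(p,+)$ to $(q,-)$ is the broken line through any minimizer $c\in B$ of $|p-c|+|c-q|$. Put

$$T(p,\pm)=(\Theta p,\mp),\qquad x_0=((10,0,0),+).$$

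Then $T$ is an isometry and $T^4=I$. Let $c(p)$ minimize $\Phi_p(c)=|p-c|+|c-\Theta p|$ over $B$. By (2.2), as long as the trajectory stays outside $B$, it solves

$$u'=G(u,c(u)),\qquad G(p,c)=\Phi_p(c)\frac{c-p}{|c-p|},\tag{3.6}$$

provided that $c(\cdot)$ is continuous along it.

Let $B$ be the unit ball, and let $p$ be horizontal with $|p|>\sqrt2$. Then $c(p)$ is $p/|p|$ rotated by $\pi/4$, because at this point

$$\nabla\Phi_p(c)+2\omega c=0,\qquad\omega=\frac{\sqrt2|p|-2}{2|c-p|}>0.$$

Thus $G=2(c-p)$. In polar coordinates, (3.6) becomes $\varrho'=\sqrt2-2\varrho$ and $\vartheta'=\sqrt2/\varrho$. Its solution $\bar u$ satisfies $1.9\le\varrho\le10$ on $[0,1]$. Hence $\bar c(t)=c(\bar u(t))$ traverses an arc of the equator with speed between $1/8$ and $3/4$.

**STEP 2:** We perturb the ball. Put $M=2N$ and $\ell=1/(32M)$. For $1\le j\le M$, let $a_j$ be the point of this arc at arc length $(4j-2)\ell$ from $\bar c(0)$. Fix a smooth $\chi:\mathbb R^3\to[0,1]$, supported in the open unit ball and equal to $1$ on the ball of radius $1/2$. For small $\epsilon>0$ and $\sigma\in[-1,1]^M$, put

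$$\psi_j(p)=\epsilon\ell\,p_3\sum_{i=0}^3\chi\Big(\frac{\Theta^ip-a_j}\ell\Big),\qquad\psi_\sigma=\sum_j\sigma_j\psi_j,\qquad B_\sigma=\{p:|p|^2-\psi_\sigma(p)\le1\}.$$

The $\psi_j$ are $\Theta$-invariant and have disjoint compact supports. Write $P_j=(\psi_j,\nabla\psi_j)$ and $P_\sigma=\sum_j\sigma_jP_j$, with values in $\mathbb R^4$. Then

$$|P_\sigma|\le K\epsilon\ell,\qquad|DP_\sigma|\le K\epsilon,\tag{3.7}$$

and the same bounds hold for each $P_j$. In particular, $B_\sigma$ is convex for small $\epsilon$. Let $X_\sigma$ be the corresponding space. Since $0\in B_\sigma$, we have $0<d(x_0,Tx_0)\le20$.

For a parameter $P=(P^0,P')\in\mathbb R\times\mathbb R^3$, consider the Lagrange system

$$\nabla\Phi_p(c)+\omega(2c-P')=0,\qquad|c|^2-P^0=1.\tag{3.8}$$

At $P=0$ and $p=\bar u(t)$, its Jacobian in $(c,\omega)$ is invertible, because $\nabla^2\Phi_p+2\omega I$ is positive definite. The implicit function theorem gives a smooth solution $c=\Gamma(p,P)$, with $\omega>0$, for small $P$ and for $p$ in a fixed neighbourhood of $\bar u([0,1])$.

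By (3.7), the map $c\mapsto\Gamma(p,P_\sigma(c))$ is a contraction when $\epsilon$ is small. Its fixed point $c_\sigma(p)$ minimizes $\Phi_p$ over $B_\sigma$, by convexity, and is smooth in $(p,\sigma)$. From the fixed point equation and its derivatives,

$$\begin{gathered}c_\sigma(p)=\Gamma(p,0)+O(\epsilon\ell),\qquad D_pc_\sigma(p)=D_p\Gamma(p,0)+O(\epsilon),\\ \partial_{\sigma_j}c_\sigma(p)=\big(D_P\Gamma(p,0)+O(\epsilon)\big)P_j(c_\sigma(p)).\end{gathered}\tag{3.9}$$

By Gronwall's inequality, the trajectory $u_\sigma$ in $X_\sigma$ stays in this neighbourhood for $t\in[0,1]$. Moreover, $u_\sigma(t)=\bar u(t)+O(\epsilon\ell)$ and $c_\sigma(u_\sigma(t))=\bar c(t)+O(\epsilon\ell)$.

**STEP 3:** Let $H(\sigma)$ be the vertical coordinate of $u_\sigma(1)$. We show that, for a suitable $\epsilon$ and some $c_1>0$, both independent of $N$,

$$\partial_{\sigma_j}H\ge c_1M^{-2}\qquad\text{on }[-1,1]^M.\tag{3.10}$$

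Let $\Psi(1,t)$ be the propagator of the linearization of (3.6) along $\bar u$. By (3.9), the propagator along $u_\sigma$ is $\Psi(1,t)+O(\epsilon)$. Variation of constants therefore gives

$$\partial_{\sigma_j}H=\int_0^1\big(b(t)+O(\epsilon)\big)\cdot P_j\big(c_\sigma(u_\sigma(t))\big)\,dt,$$

where $b(t)\in\mathbb R^4$ is the third row of $\Psi(1,t)\,D_cG\,D_P\Gamma$, evaluated along the unperturbed solution.

The integrand vanishes unless $|\bar c(t)-a_j|\le2\ell$, and this happens on a set of times of measure $O(\ell)$. Since $\bar c(t)$ is horizontal, (3.7) gives

$$P_j\big(c_\sigma(u_\sigma(t))\big)=\Big(0,\,0,\,0,\,\epsilon\ell\,\chi\big(\tfrac{\bar c(t)-a_j}\ell\big)\Big)+O(\epsilon^2\ell).$$

By reflection symmetry in the horizontal plane, the matrices $\Psi$, $D_cG$ and $\nabla^2\Phi_p$ split into horizontal and vertical blocks. We have $\Psi_{33}>0$, since it solves a scalar linear equation, and $\partial G_3/\partial c_3=2$. Differentiating the vertical equation in (3.8) gives $\partial\Gamma_3/\partial P'_3=\omega/(\partial_3^2\Phi_p+2\omega)>0$. Hence the last entry of $b(t)$ is at least some $b_0>0$ on $[0,1]$.

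The factor $\chi$ equals $1$ for a time at least $\ell$. Thus $\partial_{\sigma_j}H\ge b_0\epsilon\ell^2-K\epsilon^2\ell^2$. Fixing $\epsilon$ small proves (3.10).

**STEP 4:** From now on $\sigma\in\{-1,1\}^M$. We show that each operation can be simulated by reading one sign. The mapping $T$ acts on labels independently of $\sigma$. Fix an operation, its parameter $\beta$ and its labelled inputs, and consider its answer in $X_\sigma$.

That answer is verified by a single geodesic. For the first two operations it is $[p,q]$. For the third it is $[p,Tw]$, where $w=(1-\frac\beta2)p\oplus\frac\beta2Tw$ is the implicit midpoint.

If the endpoints are labelled in the same copy, this geodesic is the same for all $\sigma$. Otherwise it is a broken line through some $c\in B_\sigma$. A small neighbourhood of $c$ meets the support of at most one $\psi_j$. If $\sigma'_j=\sigma_j$, then $B_{\sigma'}$ and $B_\sigma$ agree near $c$. So $c$ is a local, and hence global, minimizer for $B_{\sigma'}$ too, and the broken line remains a geodesic. We label the answer by the copy containing its piece of the line.

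In the third operation this argument applies when $w\notin B_\sigma$, so that $w$ has a unique label. If $w\in B_\sigma$, then $[p,Tw]$ is a straight segment in the copy of $p$. It remains so whenever $w\in B_{\sigma'}$, which again depends on at most one sign.

Thus every $\sigma$ lies in a half-cube $\{\sigma':\sigma'_j=\sigma_j\}$ on which one labelled answer is valid. These half-cubes cover the cube. Two of them must be complementary, since otherwise some sign vector would avoid them all. Reading the corresponding sign produces a valid answer in every case.

**STEP 5:** The vertical coordinate is a well-defined $1$-Lipschitz function on $X_\sigma$. By Step 4, the vertical coordinate $\hat H$ of the output of a deterministic algorithm is computed by a decision tree that reads at most $N$ of the $2N$ signs. Each leaf is a subcube with at least $N$ free signs, on which $\hat H$ is constant.

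By (3.10), $H$ varies by at least $2Nc_1M^{-2}$ on such a subcube. So the error is at least $c_1/(4N)$ for some $\sigma$, which proves (i).

If $\sigma$ is uniform on the subcube, (3.10) gives $\mathbb E[\sigma_j(H-\hat H)]\ge c_1M^{-2}$ for each free $j$. By Bessel's inequality,

$$\mathbb E(H-\hat H)^2\ge Nc_1^2M^{-4}=\frac{c_1^2}{16N^3}.$$

Averaging over the leaves and over the random seed proves (ii). $\square$

**Remark 3.7** Both bounds are attained, up to constants, for all nonexpansive mappings on all Hadamard spaces. By (2.2) and Lemma 2.5, a Mann step $x\mapsto e^{-k}x\oplus(1-e^{-k})Tx$ has local error at most $\frac12k^2d(x_0,Tx_0)$ along the trajectory. Hence $N$ equal Mann steps reach $u(1)$ with error at most $d(x_0,Tx_0)/(2N)$.

For (ii), take $\rho$ uniform on $[\frac12,1]$, run (1.3) or (3.1) up to the last $t_n\le1$, and finish with one Mann step. The cost is at most $4/h+1$, and the root-mean-square error is at most $Ch^{3/2}d(x_0,Tx_0)$.

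Isometries of a Hilbert space are affine, and for them the IMR has order two. The barrier in Theorem 3.6 is therefore caused by curvature.

## 4 Numerical examples

The errors in this section are computed by hand. The examples show the roles of the random steps, the midpoint and the CAT(0) inequality.

**Example 4.1** Let $X=\mathbb R$, $x_0=0$ and $h=1/N$. Let $S_t$ be the constant mapping with value $y(t)=\frac h{2\pi}(1+\cos(2\pi t/h))$. This target is $1$-Lipschitz and vanishes at the midpoints of the uniform grid. With equal steps $h$, (1.3) gives $x_N=0$, whereas

$$u(1)=\frac{h(1-e^{-1})}{2\pi}\Big(1+\frac1{1+4\pi^2N^2}\Big)>\frac h{10}.$$

With random steps of size at most $h$, Theorem 3.3 applies with $\delta=h$ and gives an error $O(h^{3/2})$.

**Example 4.2** Let $X=\mathbb R$, $T=0$ and $x_0=1$. Consider $x_{n+1}=x_n+h_n(Tw_n-w_n)$ with $w_n=(1-\theta)x_n+\theta x_{n+1}$ and $\theta\in[0,1]$. For small $h$ and $t_n\le1$,

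$$x_n=\prod_{k<n}\frac{1-(1-\theta)h_k}{1+\theta h_k}=u(t_n)\exp\Big(\big(\theta-\tfrac12\big)\sum_{k<n}h_k^2+O(h^2)\Big).$$

At the last $t_n\le1$, the sum is asymptotic to $h\,\mathbb E\eta^2/m$ by the law of large numbers. So the order remains one for every $\theta\ne\frac12$, even with random steps.

**Example 4.3** Let $X=\ell_p$ with $1<p<2$. This space is uniformly convex and satisfies Lemma 2.1(i), but it is not CAT(0). Let $S_t$ be the constant mapping with value $y(t)$, where for $1\le j\le M$ the $j$th coordinate of $y$ is the tent function with slopes $\pm1$ supported on $[\frac{j-1}M,\frac jM]$. The other coordinates are zero, and $y$ is $1$-Lipschitz.

Take $M>8$, $x_0=0$, $h=4/M$ and $\rho$ uniform on $[\frac12,1]$. At the last $t_n\le1$, at most $M/2$ tents have been sampled and at most four are unfinished. Thus at least $M/2-4$ coordinates of $x_n$ vanish while the same coordinates of $u(t_n)$ are at least $1/(4eM^2)$. The error is therefore at least of order $h^{2-1/p}$, which is larger than $h^{3/2}$. So Theorem 3.3 fails in $\ell_p$, in line with the role of type in [12].

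## 5 Conclusion

We have shown that the IMR, with independent steps from a bounded law with a density, follows the trajectories of nonexpansive mappings with order $3/2$ in every complete CAT(0) space. Among algorithms built from geodesic operations, this order is optimal in the worst case, and deterministic ones cannot exceed order one, even for isometries. The spaces in the lower bound depend on the number of operations. We do not know whether equal steps give an error $o(h)$ for every fixed nonexpansive mapping on a fixed Hadamard space.
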